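# On Goal Potentials and Policy Ordering in Episodic Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-Based Reward Shaping (PBRS) can change the ranking of policies when episodes are cut off after finitely many steps. Canonaco, Ardon, Pozanco and Borrajo proved that the ranking survives in goal-oriented problems if the potential of the goal is large enough. In this paper, we give a simpler proof of their theorem. It rests on an identity for a single transition: placing potential $\Phi$ on the goal has the same effect as placing potential zero there and multiplying the task reward by $1+\gamma\Phi$, where $\gamma$ is the discount factor. Summing this identity once proves the theorem under its original hypothesis. It also gives the deterministic case and the exact condition under which two policies keep their order.

## 1 Introduction

Sparse rewards make Reinforcement Learning (RL) slow, and Potential-Based Reward Shaping (PBRS) is a standard remedy [7]. With an infinite horizon, it shifts the value of every policy by the same constant. With a finite horizon, the potential of the last state remains in the return, and a worse policy may overtake a better one [2, 3, 4].

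Canonaco et al. [1] showed how to rule this out in goal-oriented Markov Decision Processes (MDPs). Their main theorem, restated below as Theorem 2, says that the policy ordering is preserved once the goal potential reaches a certain threshold. Their proof, the only one known to us, works with whole episodes. It stops the return at the random time at which the episode ends, and splits expectations between successful and failed episodes. It then goes through the policies in order of performance, with a separate argument for those that never reach the goal.

All of these steps can be avoided by rewriting the reward before taking any sum or expectation. Specifically, we give:

- A one-step identity showing that a goal potential only rescales the task reward (Proposition 1).
- A proof of the main theorem of [1] at full strength, which takes one line after that proposition (Theorem 2).
- Proofs of the other ordering results of [1], for deterministic goal-oriented MDPs (Theorem 1) and, for completeness, general MDPs (Theorem 3 and Corollary 1).

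No proof relies on an outside result.

## 2 Background

We adopt the setting of [1].

### 2.1 The Reinforcement Learning Problem

Consider an MDP $\mathcal M$ with state space $\mathcal S$, rewards $r(s,a,s')\in[0,\bar R]$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. Fix a horizon $H\ge1$. Along a trajectory, write $r_t=r(s_t,a_t,s_{t+1})$. The performance of a policy $\pi$ is

$$J(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^{H-1}\gamma^t r_t\Big].$$

Policies range over an arbitrary fixed class, which may be infinite and may contain randomized or history-dependent policies. All sets and functions are taken to be measurable, and $\gamma^0=1$.

The MDP is *goal-oriented*, with goal set $\mathcal S_G\subset\mathcal S$, if a transition from outside $\mathcal S_G$ into $\mathcal S_G$ pays $1$ and every other transition pays $0$. As in [1], reaching a goal ends the episode. We record this by freezing the state and paying nothing further, so that every trajectory has exactly $H$ steps.

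### 2.2 Potential-Based Reward Shaping

Given a potential $\phi:\mathcal S\to[0,\Phi]$, the reshaped MDP $\mathcal M'$ has the same dynamics as $\mathcal M$. It pays

$$r'_t=r_t+\gamma\phi(s_{t+1})-\phi(s_t)\tag{1}$$

while the episode is running, and $r'_t=0$ once it has ended. Let $J'(\pi)$ be the performance computed with $r'_t$ in place of $r_t$. For a pair of policies $(\pi_A,\pi_B)$, we write

$$\Delta=J(\pi_A)-J(\pi_B),\qquad \Delta'=J'(\pi_A)-J'(\pi_B).$$

Following [1], the ordering is *preserved* if $\Delta>0$ implies $\Delta'>0$.

We will use the telescoping sum familiar from [4, 7]: for any $f:\mathcal S\to\mathbb R$,

$$\sum_{t=0}^{H-1}\gamma^t\big(\gamma f(s_{t+1})-f(s_t)\big)=\gamma^Hf(s_H)-f(s_0).\tag{2}$$

## 3 The Effect of the Goal Potential

In a running goal-oriented episode, the reward is the indicator that the next state is a goal. A constant potential on the goals is therefore a multiple of the reward itself. To use this, let $\psi$ be equal to $\phi$ outside $\mathcal S_G$ and to $0$ on $\mathcal S_G$. For a pair $(\pi_A,\pi_B)$, put

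$$N=\gamma^{H-1}\Big(\mathbb E_{\pi_B}[\psi(s_H)]-\mathbb E_{\pi_A}[\psi(s_H)]\Big).$$

**Proposition 1 (Rescaling Equivalence).** *Suppose that $\mathcal M$ is goal-oriented and that $\phi=\Phi$ on $\mathcal S_G$. Then every transition satisfies*

$$r'_t=(1+\gamma\Phi)\,r_t+\gamma\psi(s_{t+1})-\psi(s_t),\tag{3}$$

*and every pair of policies satisfies*

$$\Delta'=\Delta+\gamma(\Phi\Delta-N).\tag{4}$$

*Proof.* If $s_t\in\mathcal S_G$, every term of (3) is zero. Otherwise $\phi(s_t)=\psi(s_t)$ and $\phi(s_{t+1})=\psi(s_{t+1})+\Phi r_t$, which turns (1) into (3). Summing with (2) and taking expectations gives

$$J'(\pi)=(1+\gamma\Phi)J(\pi)+\gamma^H\,\mathbb E_\pi[\psi(s_H)]-\mathbb E_\rho[\psi(s_0)].$$

Subtracting this equation for $\pi_B$ from the one for $\pi_A$ gives (4). ∎

Equation (3) explains why a large goal potential helps. Dividing it by $1+\gamma\Phi$ shows that, up to a change of units, $\mathcal M'$ is $\mathcal M$ reshaped with the potential $\psi/(1+\gamma\Phi)$. Raising the goal potential thus amounts to weakening the shaping everywhere else.

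## 4 Bias Analysis

Theorems 1–3 correspond, in order, to the three theorems in Section 5 of [1]. We treat goal-oriented MDPs first and general MDPs afterwards.

### 4.1 Goal-Oriented MDPs

By (4), we have $\Delta'\ge\Delta$ whenever $N\le\Phi\Delta$. This inequality is automatic when success is not left to chance.

**Theorem 1 (Ordering under Certain Outcomes).** *Suppose that $\mathcal M$ is goal-oriented and that $\phi:\mathcal S\to[0,\Phi]$ equals $\Phi$ on $\mathcal S_G$. Let $\pi_A$ reach a goal within $H$ steps with probability $1$, and let $\pi_B$ do so with probability $0$ or $1$. If $\Delta>0$, then $\Delta'\ge\Delta>0$.*

*Proof.* If $\pi_B$ succeeds with probability $1$, then $N=0$. If it succeeds with probability $0$, then $J(\pi_B)=0$ and $s_0\notin\mathcal S_G$ almost surely. In that case $\pi_A$ collects the reward at some time $t\le H-1$, so $\Delta\ge\gamma^{H-1}$, while $N\le\gamma^{H-1}\Phi$. Either way $N\le\Phi\Delta$, and (4) applies. ∎

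This contains the deterministic theorem of [1]. There, each policy produces a single trajectory, so each success probability is $0$ or $1$.

We now allow arbitrary success probabilities. Let $\Pi_H$ consist of the policies with $J(\pi)>0$, and let $\mathcal Z$ consist of the pairs $(\pi_A,\pi_B)$ with $\pi_A\in\Pi_H$ and $J(\pi_A)>J(\pi_B)$. Since $J\ge0$, these are all the pairs with $\Delta>0$. Write $\mathbb I_E$ for the indicator of the event $E=\{s_H\notin\mathcal S_G\}$.

**Theorem 2 (Ordering in Goal-Oriented MDPs; Canonaco et al. [1]).** *Suppose that $\mathcal M$ is goal-oriented, that $\phi:\mathcal S\to[0,\Phi]$ equals $\Phi$ on $\mathcal S_G$, and that*

$$\Phi\ \ge\ C:=\sup_{(\pi_A,\pi_B)\in\mathcal Z}\frac{\gamma^{H-1}\Big(\mathbb E_{\pi_B}[\phi(s_H)\mathbb I_E]-\mathbb E_{\pi_A}[\phi(s_H)\mathbb I_E]\Big)}{J(\pi_A)-J(\pi_B)}.$$

*Then every pair in $\mathcal Z$ satisfies $\Delta'\ge\Delta>0$. In particular, each policy in $\Pi_H$ stays strictly ahead, in $\mathcal M'$, of every policy that it beats in $\mathcal M$.*

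*Proof.* Since $\phi(s_H)\mathbb I_E=\psi(s_H)$, the fraction is $N/\Delta$, so $N\le\Phi\Delta$ and (4) gives $\Delta'\ge\Delta$. ∎

The proof includes the boundary case $\Phi=C$ and does not need a best or second-best policy to exist. Because (4) is an equality, it also gives the exact criterion: for $\gamma>0$, a pair in $\mathcal Z$ keeps its order if and only if

$$\Phi>\frac N\Delta-\frac1\gamma.\tag{5}$$

Canonaco et al. additionally assume that $\Delta>\epsilon$ on $\mathcal Z$ for some $\epsilon>0$. This serves only to ensure that a suitable $\Phi$ exists. Indeed, $C$ depends on $\phi$ only through $\psi$. If $0\le\psi\le\Psi$, their assumption gives $C\le\gamma^{H-1}\Psi/\epsilon$, so any goal potential $\Phi\ge\max\{\Psi,\gamma^{H-1}\Psi/\epsilon\}$ meets the hypothesis.

### 4.2 General MDPs

Here every episode runs for $H$ steps. The comparison is with the infinite-horizon performance $J_\infty(\pi)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr_t]$. Assume $\gamma,\bar R>0$ and put $K=\Phi+\bar R/(1-\gamma)$.

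**Theorem 3 (Ordering under Long Horizons; Canonaco et al. [1]).** *For any potential $\phi:\mathcal S\to[0,\Phi]$,*

$$J_\infty(\pi_A)-J_\infty(\pi_B)>\gamma^HK\quad\Longrightarrow\quad J'(\pi_A)>J'(\pi_B).\tag{6}$$

*Hence, if the positive differences between values of $J_\infty$ have infimum $\delta>0$, every horizon $H>\log_\gamma(\delta/K)$ preserves the infinite-horizon ordering.*

The proof is in Appendix A. It uses the same estimates as [1], applied to one policy at a time. When $\delta=0$, the horizon bound is infinite, but (6) still holds for each pair. In particular, one gap is enough to protect the optimum.

**Corollary 1 (Preserving the Optimum).** *Suppose that $\pi^*$ maximizes $J_\infty$ and beats every non-optimal policy by at least $\delta^*>0$. If $H>\log_\gamma(\delta^*/K)$, then every maximizer of $J'$ maximizes $J_\infty$. If $\pi^*$ is the unique maximizer of $J_\infty$, it is also the unique maximizer of $J'$.*

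*Proof.* We have $\gamma^HK<\delta^*$, so (6) gives $J'(\pi^*)>J'(\pi)$ for every non-optimal $\pi$. ∎

## 5 Evaluation

A small instance shows the limits of Theorem 2. Take $H=1$, $\gamma=1/2$, an initial state $s_0$, a goal $g$, and two further states $x$ and $y$. Set $\phi(s_0)=\phi(x)=0$, $\phi(y)=1$ and $\phi(g)=\Phi\ge1$. There are three actions at $s_0$, and we compare the corresponding deterministic policies.

| Policy | Probability of reaching $g$ | Next state otherwise | $J$ | $J'$ |
|---|---|---|---|---|
| $\pi_1$ | $1/2$ | $x$ | $1/2$ | $1/2+\Phi/4$ |
| $\pi_2$ | $1/3$ | $y$ | $1/3$ | $2/3+\Phi/6$ |
| $\pi_3$ | $1/3$ | $x$ | $1/3$ | $1/3+\Phi/6$ |

Here $C=4$ and $J'(\pi_1)-J'(\pi_2)=(\Phi-2)/12$. The ordering is therefore preserved exactly when $\Phi>2=C-1/\gamma$, in agreement with (5).

At $\Phi=1$, the optimal policy changes even though the potential is maximal at the goal. Some threshold is thus necessary in stochastic problems. Moreover, the tie between $\pi_2$ and $\pi_3$ is broken for every $\Phi$, so Theorem 2 cannot be extended from strict preferences to ties.

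## 6 Related Works

Ng et al. [7] established policy invariance for PBRS. Eck et al. [3] and Grześ [4] studied the term that a finite horizon leaves in the return, and Grześ removes it by giving zero potential to the last state of every episode. Our $\psi$ borrows this normalization, but only at goals and only as a device in the proof. Cipollone et al. [2] instead keep the terminal potentials and recover optimality with a second, off-policy learner.

The closest work is that of Canonaco et al. [1], to whom the ordering theorems and the constant $C$ are due. In their Appendix A.2, they use the discounted hitting time of the goal to show that successful episodes contribute $\gamma\Phi J(\pi)$ to the expected terminal bonus. That calculation was our starting point, and (3) is its counterpart for a single transition. Their argument is also elementary. Our contribution is to apply the relation at the level of the reward, which removes the random stopping time and the splitting of expectations. The resulting equality (4) covers all pairs at once, and so replaces both their iteration over policies and their separate case for policies outside $\Pi_H$.

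In another line of work, Skalse and Abate [8] characterize the reward transformations that preserve the infinite-horizon ordering. These include positive scaling and potential shaping, the two that appear in (3). Müller and Kudenko [6] and Khabibullaev and Dandekar [5] also analyze PBRS one transition at a time, computing the effect of adding a constant to the non-terminal potentials. Their focus is the learning process, whereas ours is the threshold for preserving the ordering.

## 7 Conclusions and Future Work

We have derived the goal-oriented ordering theorems of [1] from the fact that a constant goal potential rescales the task reward. The proof consists of one substitution and one telescoping sum, and it yields the exact criterion (5). Like $C$, this criterion involves expectations that a learner does not know in advance. Bounding $N/\Delta$ for potentials obtained from abstractions would make it usable in practice.

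## Appendix A Proof of Theorem 3

By (1) and (2), every infinite trajectory satisfies

$$\sum_{t=0}^{H-1}\gamma^tr'_t+\phi(s_0)-\sum_{t\ge0}\gamma^tr_t=\gamma^H\phi(s_H)-\sum_{t\ge H}\gamma^tr_t.$$

The right-hand side lies in $\big[-\gamma^H\bar R/(1-\gamma),\ \gamma^H\Phi\big]$, an interval of length $\gamma^HK$. Taking expectations, $J'(\pi)+\mathbb E_\rho[\phi(s_0)]-J_\infty(\pi)$ lies in this same interval for every policy $\pi$. Therefore

$$J'(\pi_A)-J'(\pi_B)\ \ge\ J_\infty(\pi_A)-J_\infty(\pi_B)-\gamma^HK,$$

which proves (6). Finally, $H>\log_\gamma(\delta/K)$ is equivalent to $\gamma^HK<\delta$. For such a horizon, (6) applies to every pair with $J_\infty(\pi_A)>J_\infty(\pi_B)$. ∎
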